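# A Critical Exponent for Turnpikes in the Pressure-Resistance Mean-Field Game of Networks Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network game of Katsikas and Kolokoltsov, agents are moved among $n$ hierarchy levels by a principal and by binary interactions, and pay fees to switch among $m\ge2$ behaviours. We ask how weak the interaction $\delta_{int}$ must be, relative to a small discount $\delta_{dis}$, to guarantee a turnpike whatever the rates and rewards. We assume detailed balance, a unique best behaviour, and fees that are positive, distinct and strictly subadditive. If $\delta_{int}$ and the mean execution time $1/\lambda$ are below a small multiple of $\delta_{dis}^{m(n-1)}$, then outside a terminal layer all equilibria use one stationary control and settle near its invariant distributions. For $n\ge3$ the exponent $m(n-1)$ cannot be lowered. For $n\ge5$ we construct a fixed game in which, once a small $\delta_{int}$ exceeds a large multiple of $\delta_{dis}^{m(n-1)}+1/\lambda$, every equilibrium starting outside a set of small measure oscillates until the terminal layer. The bounds on the amplitude and the recurrence time are independent of the three parameters.

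## 1 Introduction

A user choosing how well to protect a computer, like an official deciding whether to take bribes, responds both to a principal and to many peers. Mean-field games, introduced by Lasry and Lions (2007) and Huang et al. (2006), were applied to such problems by Kolokoltsov and Bensoussan (2016) and Kolokoltsov and Malafeyev (2018). The predictions of these models are usually read off a stationary solution. This is justified when that solution is a *turnpike*, so that equilibria with a long horizon spend most of their time near it.

Katsikas and Kolokoltsov (2018) place the agents on an array of $n$ levels and $m$ behaviours. They work with a large execution rate $\lambda$, a small interaction strength $\delta_{int}$ and a small discount $\delta_{dis}$, and compare three scalings:
$$\mathrm{ID}_1:\ \delta_{int}=\delta_{dis}^2,\qquad \mathrm{ID}_2:\ \delta_{int}=\delta_{dis},\qquad \mathrm{ID}_3:\ \delta_{int}=\delta_{dis}^{1/2}.$$
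They obtain the same leading-order stationary solution in all three, and state a turnpike theorem in the first. This suggests that the relative size of the two small parameters hardly matters.

We show that it does matter, and that the safe scale depends on the size of the network. Put $\kappa=m(n-1)$. We keep their assumptions of detailed balance and a unique best behaviour, and take the fees to be positive, distinct and strictly subadditive. Theorem 1 gives a turnpike when $\delta_{int}+1/\lambda\ll\delta_{dis}^{\kappa}\ll1$, with no further condition on the rates or rewards. The turnpike is a single point if the limiting control has one recurrent class, and a simplex otherwise.

Our main result, Theorem 2, is the matching obstruction. For all $n\ge5$ and $m\ge2$ there is a game whose turnpike below this scale is, to leading order, the distribution found by Katsikas and Kolokoltsov. For $\delta_{dis}^\kappa+1/\lambda\ll\delta_{int}\ll1$, every equilibrium of the same game oscillates, unless it starts in a small exceptional set. For fast enough execution this range includes $\mathrm{ID}_1$, $\mathrm{ID}_2$ and $\mathrm{ID}_3$. On a $5\times5$ array, for instance, the critical exponent is $20$. For $n=3,4$ we prove that the exponent is sharp, without obtaining oscillations.

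The closest other turnpike result is Theorem 4.1 of Kolokoltsov and Malafeyev (2018), for two levels, no switching fees, and strict inequalities between the rates and rewards. For diffusions with uniformly convex Hamiltonians or costs, Cirant and Porretta (2021) and Cecchin et al. (2024) prove turnpike theorems when the non-monotone part of the coupling, or the whole coupling, is small. Oscillating equilibria are known when the coupling is strong enough relative to the noise, see Cirant (2019) and Höfer and Soner (2024). In our example the rates and rewards stay fixed while the coupling tends to zero, and the conclusion applies to all equilibria with the given initial distribution.

Two of our tools are classical. Treating payoffs as rational functions of the discount goes back to Blackwell (1962). Bounding the relevant order of expansion by the number of states goes back to Miller and Veinott (1969) and Veinott (1969); see Puterman (1994, Chapter 10), also for the role of recurrent classes. Averaging fast variables through weak limits is standard in singular perturbation theory, see Artstein and Vigodner (1996).

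Section 2 recalls the model. Section 3 finds the largest order to which the advantage of an optimal decision can vanish with the discount, and builds a network attaining it. Section 4 proves the two theorems, and Section 5 discusses their scope.

## 2 Formal Model

Let $H=\{1,\dots,n\}$, $B=\{1,\dots,m\}$ and $S=H\times B$, with $n,m\ge2$. We call $H\times\{j\}$ *column $j$*, and abbreviate
$$\varepsilon=\delta_{int}\in(0,1],\qquad \delta=\delta_{dis}\in(0,1],\qquad \lambda\ge1 .$$
The *data* of the game do not depend on these three parameters. They are the pressure rates $q^\pm_{ij}\ge0$, the interaction rates $q^{\pm k}_{ij}\ge0$, the rewards $w_{ij}$, the fines $f_i^H$ for a downgrade, and the switching fees $f_{jk}=f^B_{jk}$, with $f_{jj}=0$. Rates leading out of $H$ vanish.

The pressure structure has generator
$$(Lg)_{ij}=q^+_{ij}(g_{i+1,j}-g_{ij})+q^-_{ij}(g_{i-1,j}-g_{ij}).$$
Given a distribution $x$ on $S$, the evolution structure has a generator $E(x)$ of the same form, with rates $\sum_kq^{\pm k}_{ij}x_{ik}$. A control $u$ gives each state $(i,j)$ a probability vector on $B$, where the choice $j$ means staying. It defines $(U^ug)_{ij}=\sum_ku_{ij\to ik}(g_{ik}-g_{ij})$. For $s=(i,j)$ put
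$$\tilde w_s=w_s-q_s^-f_i^H,\qquad \Phi_s(x,g)=(E(x)g)_s-f_i^H\sum_kq_s^{-k}x_{ik},\qquad \Delta_{sk}(g)=g_{ik}-g_{ij}-f_{jk}.$$
The kinetic and Hamilton-Jacobi-Bellman (HJB) equations on $[0,T]$ are
$$\dot x=x\,\bigl(L+\varepsilon E(x)+\lambda U^u\bigr),\tag{1}$$
$$-\dot g_s+\delta g_s=(Lg)_s+\tilde w_s+\varepsilon\Phi_s(x,g)+\lambda\max_{k\in B}\Delta_{sk}(g),\qquad g(T)=g_T.\tag{2}$$
An *equilibrium* is a solution $(x,g,u)$ in which $u$ is supported, for almost every $t$, on the maximisers in (2). It is *stationary* if it is constant in time.

*Remark.* We admit mixed controls, so our statements cover the pure ones. Equilibria then exist for all $x(0)$ and $g_T$ by the Kakutani-Fan-Glicksberg theorem. Indeed, the controls form a weak-$*$ compact convex set, $(x,g)$ depends continuously on $u$, and the maximising controls form a nonempty convex set with closed graph.

We write $|\cdot|$ for the maximum norm, $\operatorname{osc}g=\max g-\min g$, $\mathbf 1$ for indicators, and $x_K=\sum_{s\in K}x_s$. The letters $c,C$ denote positive constants depending only on the data. The difference of two solutions of (2) with the same flow $x$ solves a discounted backward Kolmogorov equation. Hence
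$$|g(t)-g^*(t)|\le e^{-\delta(T-t)}|g(T)-g^*(T)|.\tag{3}$$

The first two assumptions come from Katsikas and Kolokoltsov (2018).

**Assumption 1.** *$q_{ij}:=q^+_{ij}=q^-_{i+1,j}>0$ for all $i<n$ and all $j$.*

Thus $L$ is symmetric, and $\sum_i(Lg)_{ij}=0$ for each $j$.

**Assumption 2.** *The sums $W_j=\sum_i\tilde w_{ij}$ are nonzero and have a unique maximiser $b$.*

**Assumption 3.** *For each $j$ the fees $f_{jk}$, $k\ne j$, are positive and distinct. Moreover $f_{jl}<f_{jk}+f_{kl}$ whenever $k\notin\{j,l\}$.*

Let $\xi^0$ be the uniform distribution on column $b$. This is the stationary distribution in Propositions 4 and 5 of that paper.

*Remark.* Theorem 1 of that paper is stated for the control that never switches. This control conserves the mass of each column, so it cannot bring an arbitrary initial distribution near $\xi^0$. We therefore let the stationary control prescribe switches, and we do not use that theorem. We also do not impose its conditions that $n=m$ and that the rate profiles of the columns be ordered.

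## 3 Stationary Problem

We begin with $\varepsilon=0$ and instantaneous execution. Put $\sigma(g)=(\delta-L)g-\tilde w$. The stationary HJB equation becomes
$$\sigma_s(g)\ge0,\qquad \Delta_{sk}(g)\le0\quad(k\ne j),\qquad\text{with at least one equality at each }s=(i,j).\tag{4}$$
The vectors satisfying the inequalities form a closed set that is stable under coordinatewise minima. It contains the constant $\max\tilde w/\delta$ and is bounded below by $\min\tilde w/\delta$. Its least element $g^\delta$ solves (4), because a coordinate without an equality could be lowered.

Since $|\delta g^\delta|\le|\tilde w|$, we have $Lg^\delta\le2|\tilde w|$. The column sums of $Lg^\delta$ vanish, so $Lg^\delta$ is bounded, and so is the oscillation of $g^\delta$ within each column. The fees bound the differences between columns. Thus $\operatorname{osc}g^\delta\le C$.

For a map $\pi:S\to B$ let $K=\{(i,j):\pi(i,j)\ne j\}$ and $N=S\setminus K$. We call $\pi$ a *plan* if the target $\hat s=(i,\pi(s))$ of every $s=(i,j)\in K$ lies in $N$. Extending a function $y$ on $N$ by $y_s=y_{\hat s}$, we obtain a Markov generator $Qy=(Ly)|_N$ on $N$. Let $r$ be its number of recurrent classes and $\Pi$ its set of invariant distributions.

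The payoff $G=G(\delta)$ of the plan is defined by $\sigma_s(G)=0$ on $N$ and $\Delta_{s\pi(s)}(G)=0$ on $K$. Thus $G|_N=(\delta-Q)^{-1}\hat w$, with $\hat w$ independent of $\delta$. The *margins* of the plan are the rational functions
$$-\Delta_{sk}(G)\quad\bigl(s=(i,j),\ k\notin\{j,\pi(s)\}\bigr),\qquad\qquad \sigma_s(G)\quad(s\in K).$$

Wherever $\Delta_{sk}(g^\delta)=0$ for some $k\ne j$, choose such a $k$ as $\pi(s)$, and elsewhere stay. The strict triangle inequality excludes two successive switches, so this is a plan with payoff $g^\delta$. There are finitely many plans, so one of them occurs along a sequence $\delta\to0$. Fix it. Along the sequence its margins are nonnegative, and $\operatorname{osc}G$ and $\delta G$ are bounded. By rationality, $\operatorname{osc}G$, $\delta G$ and the margins are bounded for all small $\delta$.

Every column $j\ne b$ meets $K$. Otherwise, summing $\sigma$ over columns $j$ and $b$ would give
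$$W_b-W_j\le\delta\sum_i(G_{ib}-G_{ij})\le\delta nf_{jb}$$
along the sequence, contrary to Assumption 2. Hence $\#N\le\kappa+1$. The polynomial $\chi(\delta)=\delta^{-r}\det(\delta-Q)$ is monic, positive on $[0,\infty)$, and of degree $d\le\kappa+1-r$. Each margin, being bounded near $0$, equals $P/\chi$ for a polynomial $P$. There are three cases.

* For $-\Delta_{sk}(G)$ with $(i,k)\in K$, put $l=\pi(i,k)$. Along the sequence the margin is at least $f_{jk}+f_{kl}-f_{jl}>0$, so $P(0)>0$.
* For $-\Delta_{sk}(G)$ with $(i,k)\in N$, the limit as $\delta\to\infty$ is $f_{jk}-f_{j\pi(s)}\ne0$. So $P$ has degree exactly $d$.
* For $\sigma_s(G)$, we have $\sigma_s(G)\sim-f_{j\pi(s)}\delta$ as $\delta\to\infty$. So $P$ has degree $d+1$ and a negative leading coefficient. Since $P\ge0$ along the sequence, it also has a term of lower degree.

In every case the lowest nonzero term of $P$ has degree at most $d$, and its coefficient is positive. This proves the following.

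**Lemma 1.** *Under Assumptions 1–3 there is a plan such that, for all small $\delta$, $\operatorname{osc}G+|\delta G|\le C$ and every margin is at least $\Gamma$. Here $\Gamma=c\delta^\kappa$ if $r=1$, and $\Gamma=c\delta^{\kappa-1}$ if $r\ge2$.*

We now take $n\ge3$ and build a network with a margin of order exactly $\delta^\kappa$. The best behaviour will be $b=m$. An agent there will be almost indifferent to a tour through all the other columns.

For $j<m$ put $i_j=1$ if $j$ is odd, and $i_j=n$ if $j$ is even. The plan $\pi$ switches from $(i_j,j)$ to column $j+1$, and stays at all other states. So $\#N=\kappa+1$, $r=1$ and $\Pi=\{\xi^0\}$. Put
$$a=(2,m),\qquad e=(2,1),\qquad e'=(1,2),\qquad a'=(i_{m-1},m),\qquad D=\{(i,1):i\ge3\}.$$
The tour begins with the switch $a\to e$, which the plan does not make. It continues through $(1,1)$ to $e'$, crosses each intermediate column from end to end, and enters column $m$ at $a'$. We call $D$ the *reservoir*.

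With $\eta$ small and $\rho\ge1$, take the following rates, as far as the levels exist:
$$q_{11}=\eta^{-1},\quad q_{21}=q_{31}=\eta,\quad q_{i1}=\rho\eta\ \ (i\ge4),\qquad q_{ij}=t_j\ \ (1<j<m),\qquad q_{im}=1.$$
The block of $L$ on $D$ is $\eta A$, where
$$-\langle z,Az\rangle=z_3^2+(z_3-z_4)^2+\rho\sum_{i\ge4}(z_i-z_{i+1})^2 .$$
In particular $A$ is negative definite, uniformly in $\rho\ge1$.

Let $F$ be the part of $N$ in columns $2,\dots,m$. It is closed under $Q$, and the restriction $Q'$ of $Q$ to $F$ does not involve $\eta$ or $\rho$. Run $Q'$ from $e'$ until it hits $a$. Let $1/J$ be the expected duration, and $\xi^1$ the normalised expected occupation measure. Then
$$\xi^1_a=0,\qquad \xi^1Q'=J(\mathbf 1_a-\mathbf 1_{e'}).\tag{5}$$
For $m=2$, $\xi^1$ is the point mass at $e'$. For $m\ge3$ we take the $t_j$ so small that $\xi^1$ gives column $m$ mass less than $1/n$. In both cases $\xi^1_{3m}<1/n$, and the total variation distance between $\xi^0$ and $\xi^1$ is at least $1-1/n$.

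We also choose the $t_j$ so that
$$\text{the nonzero eigenvalues of }Q'\text{ are simple, and their right eigenvectors satisfy }\psi_{e'}\ne\psi_a.\tag{6}$$
This holds for generic $t_j$, as follows. The matrix $Q'$ is block triangular. Its diagonal blocks $Q_j$ are irreducible, symmetric and tridiagonal, so they have simple real spectra, and their eigenvectors vanish at neither end. Generically these spectra are disjoint. Suppose $Q'\psi=-\mu\psi$, where $-\mu$ is not an eigenvalue of $Q_j$ and $1<j<m$. Then the value of $\psi$ at the entry of column $j$ is its value at the entry of column $j+1$ times
$$t_j^{\,n-1}/\det(-\mu-Q_j)\ne0 .$$
An eigenvalue of an intermediate column therefore has $\psi_a=0\ne\psi_{e'}$. For an eigenvalue of column $m$ with $m\ge3$, the ratio $\psi_{e'}/\psi_{a'}$ is a nonconstant rational function of $t_2$, while $\psi_a/\psi_{a'}$ is constant. For $m=2$, we have $\psi_{e'}-\psi_a=\mu\psi_{e'}\ne0$. The $t_j$ are now fixed.

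**Lemma 2.** *Fix $\rho$. For small $\eta$, the nonzero eigenvalues $-\mu_1,\dots,-\mu_\kappa$ of $Q$ are negative and distinct, and the right eigenvectors can be normalised by $\phi^\alpha_e-\phi^\alpha_a=1$. Put*
$$c_\alpha=\prod_{\alpha'\ne\alpha}\frac{\mu_\alpha}{\mu_\alpha-\mu_{\alpha'}},\qquad h=\sum_\alpha c_\alpha\phi^\alpha .$$
*Then $h\to\mathbf 1_e$ on $N$ as $\eta\to0$. If $m=2$ and $n\ge5$, then also $h_{42}>h_{52}$ for small $\eta$.*

*Proof.* The block of $Q$ on $\{e\}\cup D$ is $-\eta^{-1}\mathbf 1_e\mathbf 1_e^{T}$ plus $\eta$ times a fixed symmetric matrix whose block on $D$ is $A$. Its eigenvectors, extended by zero on $F$, are eigenvectors of $Q$. The eigenvalues of $Q$ fall into three groups.

One eigenvalue has $\mu_\alpha\sim\eta^{-1}$, and all the others are bounded. For this one, $\phi^\alpha\to\mathbf 1_e$ and $c_\alpha\to1$.

Next come the $(m-1)(n-1)\ge2$ nonzero eigenvalues of $Q'$. Extend an eigenvector $\psi$ of $Q'$ to an eigenvector of $Q$. The equations on $D$ give $\psi|_D=O(\eta)\psi_e$, and the equation at $e$ then gives $\psi_e\to\psi_{e'}$. By (6), $\phi^\alpha$ is defined and bounded. The large eigenvalue makes $c_\alpha=O(\eta)$.

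For the remaining $n-2$ eigenvalues, the ratios $\mu_\alpha/\eta$ tend to the distinct eigenvalues of $-A$. The unit eigenvectors $\psi$ tend to those of $A$, which do not vanish at $(3,1)$. The equation at $e$ reads $(\eta^{-1}+\eta-\mu_\alpha)\psi_e=\eta\psi_{31}$, so $|\psi_e|\asymp\eta^2$ and $\phi^\alpha=O(\eta^{-2})$. In $c_\alpha$ the large eigenvalue contributes a factor $O(\eta^2)$, each nonzero eigenvalue of $Q'$ contributes $O(\eta)$, and the other factors are bounded. Hence $c_\alpha\phi^\alpha=O(\eta^2)$. This proves $h\to\mathbf 1_e$.

Now let $m=2$. Only the second group contributes to $h$ on column 2. Its $\mu_\alpha$ are the eigenvalues of the $(n-1)\times(n-1)$ matrix $M=\operatorname{tridiag}(-1,2,-1)$. The differences $\phi^\alpha_{i2}-\phi^\alpha_{i+1,2}$ tend to the entries $V_i(\mu_\alpha)$ of the eigenvector of $M$ with $V_1=1$. By the three-term recurrence, $V_i$ is a polynomial with leading term $(-\mu)^{i-1}$. With sums and products restricted to this group, Lagrange interpolation gives
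$$\sum_\alpha\frac{V(\mu_\alpha)}{\prod_{\alpha'\ne\alpha}(\mu_\alpha-\mu_{\alpha'})}=(-1)^n\mathbf 1_{n-1},\qquad\text{while}\qquad \frac{c_\alpha}{\eta}\to\frac{-\mu_\alpha^{n-1}}{\prod_{\alpha'\ne\alpha}(\mu_\alpha-\mu_{\alpha'})}.$$
Therefore $(h_{i2}-h_{i+1,2})/\eta\to(-1)^{n+1}(M^{n-1})_{i,n-1}$. This entry of $M^{n-1}$ is nonzero and has sign $(-1)^{n-1-i}$. The limit is thus positive for $i=4$. $\square$

From now on $\rho=\rho(\eta)$ tends to infinity as $\eta\to0$. By a diagonal argument, it can do so slowly enough that $h$ is defined, $|h-\mathbf 1_e|\le1/10$, and the last assertion of Lemma 2 holds. Extend $h$ to $K$ by $h_s=h_{\hat s}-1$, and define the rewards and fees by
$$\tilde w=1-Lh-\mathbf 1_K,\qquad f_{jk}=2-\frac1{(k-j)\bmod m}\quad(k\ne j).$$
Then $W_m=n$, and $W_j=n-1$ for $j<m$, which gives Assumption 2. The fees out of each column are distinct and lie in $[1,2)$, which gives Assumption 3.

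Extend the $\phi^\alpha$ to $K$ by their values at the targets. Substitution shows that the payoff of $\pi$ is
$$G=\frac1\delta+h-\sum_\alpha\frac{\delta\,c_\alpha}{\delta+\mu_\alpha}\,\phi^\alpha .\tag{7}$$
The $c_\alpha$ are the partial fraction coefficients of $\delta^{\kappa-1}/\prod_\alpha(\delta+\mu_\alpha)$. In particular $h_e-h_a=\sum_\alpha c_\alpha=1=f_{m1}$, and the margin against starting the tour is
$$\gamma:=-\Delta_{a1}(G)=\prod_{\alpha=1}^{\kappa}\frac{\delta}{\delta+\mu_\alpha}.\tag{8}$$

The other margins have positive limits as $\delta\to0$. On $K$, $\sigma_s(G)\to1$. On any one level the values of $h$ differ by at most $6/5$, whereas $f_{jk}\ge3/2$ unless $k\equiv j+1 \pmod m$. Finally, if $k\equiv j+1$ and $(i,j)\in N\setminus\{a\}$, then $h_{ik}-h_{ij}\le1/5$ and $f_{jk}=1$. We have obtained:

**Proposition 1.** *For $n\ge3$, $m\ge2$ and small $\eta$, these data satisfy Assumptions 1–3. For small $\delta$ the plan $\pi$ has one margin given by (8), and all its other margins are at least $1/4$. In particular it satisfies the conclusion of Lemma 1, with $r=1$ and $\Pi=\{\xi^0\}$.*

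## 4 Time-dependent Problem

We first show that a sufficiently large margin determines the corresponding decision, whatever the population does. Two cases are treated together.

* In *Case I*, $\pi$ and $\Gamma$ are as in Lemma 1.
* In *Case II*, we use the data of Proposition 1 with any interaction rates, disregard the margin $\gamma$, and put $\Gamma=1/4$.

Write $\sigma=\sigma(G)$ and $Q^\lambda=L+\lambda U^\pi$. Put $\beta=\varepsilon+1/\lambda$ if $r=1$, and $\beta=(\varepsilon+1/\lambda)/\delta$ if $r\ge2$.

**Lemma 3.** *There are $c,C$ such that the following holds when $\delta\le c$ and $\beta\le c\Gamma$. Let $g$ solve (2) for any continuous flow of distributions $x$, and put*
$$T_0=\frac C\delta\log\frac{2+|g_T|}{\delta}.\tag{9}$$
*For $t\le T-T_0$ we have $\operatorname{osc}(g-G)\le C\beta+2\delta^{\kappa+1}$, and $\pi(s)$ is the only maximiser in (2) at every state $s$. The one exception is $s=a$ in Case II, where the maximisers lie in $\{m,1\}$.*

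*Proof.* Suppose that $\varepsilon$ and $\operatorname{osc}(g-G)$ are at most $c_1\Gamma$ on some time interval, for a small constant $c_1<1/2$. Then the only possible maximisers at $s=(i,j)$ are $j$ and $\pi(s)$, apart from the stated exception. For $s\in K$ put $\Delta_s=\Delta_{s\pi(s)}(g)=(g-G)_{\hat s}-(g-G)_s$. In Case II, $\hat s\ne a$. Subtracting the equations at $\hat s$ and $s$ gives
$$-\dot\Delta_s=\sigma_s-\lambda\Delta_s^++O(c_1\Gamma)\ge\Gamma/2-\lambda\Delta_s^+.\tag{10}$$
Going backward in time, $\Delta_s$ therefore becomes positive within one unit of time, and once positive it stays positive.

Let $g^*$ solve (2) with terminal value $G-\sigma/\lambda$, so that $\Delta_s(T)=\sigma_s/\lambda>0$. Consider the largest interval ending at $T$ on which $\operatorname{osc}(g^*-G)\le c_1\Gamma$. There $\Delta_s>0$, and $y=g^*-G+\sigma/\lambda$ satisfies $y(T)=0$ and
$$-\dot y+\delta y=Q^\lambda y+\bigl[\lambda(y_e-y_a-\gamma)^+\mathbf 1_a\bigr]+\varepsilon\Phi(x,g^*)+\lambda^{-1}(\delta-L)\sigma .\tag{11}$$
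The bracket is present only in Case II. It equals $\lambda\vartheta(t)(y_e-y_a)\mathbf 1_a$ for some $\vartheta(t)\in[0,1]$. So $y$ is the expected discounted integral of a reward of size $O(\varepsilon+1/\lambda)$ along a Markov chain. This chain has generator $Q^\lambda$, with an extra jump $a\to e$ at rate $\lambda\vartheta(t)$ in Case II. In particular $|y|\le C(\varepsilon+1/\lambda)/\delta$.

If $r=1$, then from any state the chain is at a fixed recurrent state of $Q$ one unit of time later, with probability at least $c$, uniformly in $\lambda$ and $\vartheta$. To see this, follow a path to that state which switches at each visit to $K$, and then wait. Every step has a rate that is bounded below and is at least a fixed fraction of the total jump rate. In Case II take $a'$ as the destination. At $a$, accept either the step towards $a'$ or the jump to $e$, from which the tour reaches $a'$ without visiting $a$. Doeblin's argument now gives $\operatorname{osc}y\le C(\varepsilon+1/\lambda)$.

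For every $r$ we thus have $\operatorname{osc}(g^*-G)\le C\beta\le c_1\Gamma/2$, so the interval is all of $[0,T]$. By (3) and (9), $|g-g^*|\le\delta^{\kappa+1}$ for $t\le T-T_0+1$. Applying (10) to $g$ completes the proof. $\square$

In Case I it remains to study (1) with $u=\pi$. We have $\dot x_K\le C-\lambda x_K$. Let $\hat x$ be obtained from $x$ by moving the mass of each $s\in K$ to $\hat s$. Then
$$\frac{d\hat x}{dt}=\hat xQ+O(x_K+\varepsilon).$$
Since $e^{tQ}$ converges exponentially to its ergodic projection, Duhamel's formula bounds the distance from $x$ to $\Pi$ by $C(e^{-ct}+\varepsilon+1/\lambda)$.

Suppose further that $r=1$. The difference $y$ of two solutions of (1) satisfies $\dot y=yQ^\lambda+O(\varepsilon|y|)$, and the error has zero sum. The Doeblin bound above and Gronwall's inequality give $|y(t)|\le Ce^{-ct}$ for small $\varepsilon$. So the rest point $x^*$ of (1), which exists by Brouwer's theorem, is unique. By (3), equation (2) with $x\equiv x^*$ has a unique constant solution. Lemma 3, with $T$ large, shows that its maximiser is $\pi$, and that every stationary equilibrium uses $\pi$. This establishes the positive half of our result.

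**Theorem 1.** *Let Assumptions 1–3 hold, and let $\pi$ be a plan as in Lemma 1. There are $c,C>0$, depending only on the data, such that the following holds whenever*
$$\delta\le c,\qquad \varepsilon+1/\lambda\le c\,\delta^{\,m(n-1)} .$$
*For all $T$, $x(0)$ and $g_T$, every equilibrium uses the control $\pi$ on $[0,T-T_0]$, with $T_0$ as in (9). On that interval*
$$\operatorname{dist}(x(t),\Pi)\le C\bigl(e^{-ct}+\varepsilon+1/\lambda\bigr).$$
*If $r=1$, there is exactly one stationary equilibrium, and its distribution $x^*$ satisfies $|x(t)-x^*|\le Ce^{-ct}$ on the same interval.*

We turn to the other side of the threshold, with $n\ge5$ and the data of Proposition 1. A small fraction of the agents who start the tour stray into the reservoir and remain there for a long time. We shall make recent arrivals in the reservoir encourage further tours, and older arrivals discourage them.

Put $z_i=x_{i1}/(\eta J)$ for $i\ge2$, and $\nu=\xi^1-\xi^0$. Let $l=4$ if $m\ge3$, and $l=5$ if $m=2$. Take the fines $f_i^H=1$ for $i\le4$ and $f_i^H=0$ for $i\ge5$, and recover $w$ from $\tilde w$. The only nonzero interaction rates will be $q_{2m}^{-m}$, $q_{3m}^{-1}$ and $q_{l2}^{-1}$ (the superscripts have the form $-k$). We choose them so that
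$$\varphi(x):=\Phi(x,h)=-x_a\mathbf 1_a+\zeta,\qquad \zeta=\frac{3z_3}{n^2\nu_{3m}}\mathbf 1_{(3,m)}-\frac{4z_l}{n^2\nu_{l2}}\mathbf 1_{(l,2)} .\tag{12}$$
These rates are positive, because the factors $h_{i-1,j}-h_{ij}-f_i^H$ multiplying them have the required signs. At $a$ and $(3,m)$ the factor is negative, and $\nu_{3m}<0$. If $m\ge3$, the factor at $(4,2)$ is negative and $\nu_{42}>0$. If $m=2$, the factor at $(5,2)$ is positive by Lemma 2, and $\nu_{52}<0$.

The data now depend only on $\eta$. Until the statement of Theorem 2, $c$ and $C$ are independent of $\eta$, and a subscript marks dependence on it. Set
$$\theta=\varepsilon+\delta+\frac{\delta^\kappa+1/\lambda}{\varepsilon}.$$
We assume $\theta\le\theta_0(\eta)$. Here $\theta_0(\eta)$ is so small that Case II of Lemma 3 applies, $\lambda\ge1/\eta$, and each error $O_\eta(\theta)$ below is at most $\eta$.

On $[0,T-T_0]$, the function $v=(g-G+\sigma/\lambda)/\varepsilon$ has $\operatorname{osc}v\le C_\eta$ by Lemma 3. The computation behind (11), together with (7) and (8), gives
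$$-\dot v+\delta v=Q^\lambda v+\lambda(v_e-v_a-\gamma/\varepsilon)^+\mathbf 1_a+\varphi(x)+O_\eta(\theta),\qquad \gamma/\varepsilon=O_\eta(\theta).\tag{13}$$
On the same interval, whatever is decided at $a$,
$$\dot x_K\le C_\eta-\lambda x_K,\qquad \frac d{dt}(x_a+x_e)\le1-Jz_2+O_\eta(x_K+\varepsilon).$$
Integrating these inequalities gives
$$\int_{t_1}^{t_2}x_K\,dt\le C_\eta\theta\,(1+t_2-t_1),\qquad \int_{t_1}^{t_2}z_2\,dt\le C(1+t_2-t_1).\tag{14}$$

Let a prime denote differentiation in the slow time $\tau=\eta t$. The vector $z=(z_3,\dots,z_n)$ satisfies $z'=Az+z_2\mathbf 1_3$ exactly. Put
$$X=z_3,\qquad Y=\frac1{n-3}\sum_{i\ge4}z_i,\qquad Z=\sum_{i\ge3}z_i=X+(n-3)Y.$$
By (14) and the uniform negativity of $A$, there is a constant $C_0$ such that
$$Z(t_2)\le Ce^{-c\eta(t_2-t_1)}Z(t_1)+C_0\qquad(t_1\le t_2\le T-T_0).\tag{15}$$
Fix $Z_1=C_0+n$. The next lemma reduces all equilibria of the forward-backward system to one forward equation in the plane.

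**Lemma 4.** *Fix $\tau_1>0$. Consider a sequence $\eta\to0$ with $\theta\le\theta_0(\eta)$, arbitrary equilibria, and times $t_0$ such that $Z(t_0)\le Z_1$ and $t_0+\tau_1/\eta\le T-2T_0$. Regard all quantities as functions of $\tau=\eta(t-t_0)\in[0,\tau_1]$. Along a subsequence, $(X,Y)$ converges uniformly to a solution of*
$$X'=p-2X+Y,\qquad (n-3)Y'=X-Y,\qquad p=\min\{1,(1+3X-4Y)^+\},\tag{16}$$
*and $x$ converges weakly in $L^2$ to $(1-p)\xi^0+p\,\xi^1$.*

*Proof. Step 1: the limit of the distribution.* By (15), $Z\le C$ on $[t_0,T-T_0]$. By (14), along a subsequence $\int_0^\tau z_2$ converges uniformly to $\int_0^\tau p$ for some bounded function $p\ge0$. We have
$$X'=z_2-2X+z_4,\qquad (n-3)Y'=X-z_4 .$$
The levels $i\ge4$ exchange mass at rate $\rho\to\infty$ and receive a bounded input, so $z_i-Y=O(e^{-c\rho\tau}+1/\rho)$ for these levels. Along a further subsequence, $(X,Y)$ therefore converges uniformly to a solution of the first two equations of (16), and $x$ converges weakly to some $\bar x$. By (14) and (15), $\bar x$ is a distribution on $F$.

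Take any function $\psi$ on $F$. Extend it by the constant $\psi_a$ on $\{e\}\cup D$, and by its values at the targets on $K$. No switch changes $\psi$, so
$$\frac d{dt}\langle x,\psi\rangle=\sum_{s\in F}x_s(Q'\psi)_s+Jz_2(\psi_{e'}-\psi_a)+O_\eta(x_K+\varepsilon).$$
Multiply by $\eta$, integrate in $t$ over any subinterval, and pass to the limit. By (5), $\bar xQ'=p\,\xi^1Q'$ almost everywhere. The left kernel of $Q'$ is spanned by $\xi^0$, so $\bar x=\xi^0+p\nu$. In particular $\bar x_a=(1-p)/n$, which gives $p\le1$.

*Step 2: a bound on $v$ that is uniform in $\eta$.* Represent (13) by a Markov chain, as in the proof of Lemma 3. From outside $D$, the chain is at $a'$ one unit of time later with probability at least $c$. This constant is independent of $\eta$: the rate from $e$ to $(1,1)$ is $1/\eta$, and the switching rate at $(1,1)$ is $\lambda\ge1/\eta$. From inside $D$, the chain leaves $D$ within time $C/\eta$ with probability at least $1/2$. It enters $D$ at rate at most $\eta$. Hence, from any state, it is at $a'$ after time $C/\eta+1$ with probability at least $c$.

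Let $M_1$ be the supremum of the expected meeting time of two independent copies, over all starting states and times. Let $M_0$ be the same supremum over starting states outside $D$. The preceding bounds give
$$M_1\le C/\eta,\qquad M_0\le1+(1-c^2)M_0+2\eta M_1,$$
so $M_0\le C$. Let the copies move together after they meet. The running reward in (13) is bounded by $C$ on $[t_0,T-T_0]$. For $t\le T-2T_0$, the values of $v$ at time $T-T_0$ contribute at most $C_\eta M_1/T_0=O_\eta(\theta)$ to differences of $v(t)$, by Markov's inequality. Therefore
$$\operatorname{osc}_{S\setminus D}v\le C,\qquad \operatorname{osc}v\le C/\eta\qquad\text{on }[t_0,T-2T_0].\tag{17}$$

*Step 3: optimality determines $p$.* Put $\tilde\xi^0=\xi^0$, which is invariant for $Q^\lambda$. Let $\tilde\xi^1$ be invariant for $Q^\lambda$ with the jump $a\to e$ added at rate $\lambda$. Balance at $a$ gives $\lambda\tilde\xi^1_a\le1$. The estimates (14), (15) and Step 1 use only the kinetic equation, so they apply to the constant flow $\tilde\xi^1$. They give $\tilde\xi^1_D=O(\eta)$ and, since the mass at $a$ tends to zero, $\tilde\xi^1\to\xi^1$.

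Pair (13) with $\tilde\xi^k$, $k=0,1$, bounding the positive part below by $k(v_e-v_a-\gamma/\varepsilon)$. Invariance gives
$$-\frac d{dt}\langle\tilde\xi^k,v\rangle+\delta\langle\tilde\xi^k,v\rangle\ge\langle\tilde\xi^k,\varphi(x)\rangle-O_\eta(\theta).$$
In equilibrium the positive part equals $u_{a\to e}(v_e-v_a-\gamma/\varepsilon)$. Pairing (13) with $x$, and using (1) and $\gamma>0$, gives
$$-\frac d{dt}\langle x,v\rangle+\delta\langle x,v\rangle\le\langle x,\varphi(x)\rangle+O_\eta(\theta).$$
Both distributions give $D$ mass $O(\eta)$, so (17) implies $|\langle\tilde\xi^k-x,v\rangle|\le C$. Subtracting and integrating over any interval $I\subset[0,\tau_1]$, we find
$$\limsup\int_I\langle\tilde\xi^k-x,\varphi(x)\rangle\,d\tau\le0 .$$
By (12), the integrand is $x_a^2-\tilde\xi^k_ax_a+\langle\tilde\xi^k-x,\zeta\rangle$. The integral of $x_a^2$ is weakly lower semicontinuous, and $\zeta$ converges strongly in $L^2$. Also $\langle\nu,\zeta\rangle=(3z_3-4z_l)/n^2$, $\nu_a=-1/n$ and $\xi^k-\bar x=(k-p)\nu$. Since $I$ is arbitrary, almost everywhere
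$$(k-p)\,(1-p+3X-4Y)\le0\qquad\text{for }k=0,1 .$$
For $p\in[0,1]$ these two inequalities are equivalent to the last equation of (16). $\square$

System (16) is Lipschitz and its forward trajectories are bounded. At a rest point $X=Y=p$, so the only one is $(\frac12,\frac12)$. In the strip $0\le1+3X-4Y\le1$ the system is affine, with matrix
$$\begin{pmatrix}1&-3\\ \frac1{n-3}&-\frac1{n-3}\end{pmatrix}.$$
For $n\ge5$ the trace and determinant are positive, so the rest point is a source. By the Poincaré-Bendixson theorem, every other trajectory tends to a periodic orbit surrounding it.

A periodic orbit cannot stay in the strip, where the system is an affine source. The system is invariant under the reflection $(X,Y)\mapsto(1-X,1-Y)$, which replaces $p$ by $1-p$. A periodic orbit and its reflection surround the same point and enclose equal areas. Distinct such orbits would be nested, so the two coincide. Thus every periodic orbit enters both open half-planes outside the strip, where $p=0$ and $p=1$ respectively. On such an orbit $\max Y\le\max X$ and $2\max X\le1+\max Y$, so $Z\le n-2$.

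Choose an open disc around the source, contained in $\{|Z-\frac{n-2}2|<1\}$, whose closure meets no periodic orbit. Let $\mathcal K$ be the triangle $\{X,Y\ge0,\ Z\le Z_1\}$ with this disc removed. By compactness and continuous dependence, there are $\tau_0,\tau_1>0$ such that every solution of (16) starting in $\mathcal K$ has a time $\tau^*\in[1,\tau_1]$ with two properties:

* at time $\tau^*$ it is outside the closed disc and has $Z<Z_1$;
* $[0,\tau^*]$ contains an interval of length $\tau_0$ on which $p=0$, and another on which $p=1$.

Fix $\omega>0$. We claim that the following holds for all small $\eta$. Suppose an equilibrium has $(X,Y)\in\mathcal K$ at a time $t_0\le T-2T_0-\tau_1/\eta$. Then it is again in $\mathcal K$ at a time $t_0+\tau^*/\eta$ with $\tau^*\in[1,\tau_1]$. In between, there are two intervals of length $\tau_0/\eta$ on which the averages of $x$ are within $\omega$ of $\xi^0$ and of $\xi^1$ respectively. Indeed, Lemma 4 applied to a sequence of counterexamples would give a solution of (16) starting in $\mathcal K$, and its two properties yield a contradiction. The claim can be iterated.

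To start the iteration, let
$$\mathcal E=\bigl\{x:\ |Z-\tfrac{n-2}2|\le1\bigr\}.$$
This closed set does not contain $\xi^0$. Its measure tends to zero with $\eta$, because $x_D=O(\eta)$ on it. If $x(0)\notin\mathcal E$ and $Z(0)\le Z_1$, the equilibrium starts in $\mathcal K$. If $Z(0)>Z_1$, then by (15) it reaches $Z=Z_1$, and hence $\mathcal K$, within time $C_\eta$.

A stationary equilibrium has $Z\le C_0$ by (15). In Lemma 4 its limit must be the rest point of (16), where $p=\frac12$. So for small $\eta$ its distribution is within $\omega$ of $\frac12(\xi^0+\xi^1)$.

We now fix a sufficiently small $\eta$, and put $P=2\tau_1/\eta$ and $\ell=\tau_0/\eta$. Condition (18) below implies $\theta\le\theta_0(\eta)$ when its constant is large. This completes the proof of our main result.

**Theorem 2.** *Let $n\ge5$, $m\ge2$ and $\omega>0$. There exist*

* *data satisfying Assumptions 1–3, with nonnegative fines, for which $r=1$ and $\Pi=\{\xi^0\}$ in Theorem 1;*
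* *a distribution $\xi^1$ at total variation distance at least $1-1/n$ from $\xi^0$;*
* *a closed set $\mathcal E\not\ni\xi^0$ of distributions, of normalised Lebesgue measure less than $\omega$;*
* *constants $C,P,\ell>0$;*

*such that the following holds whenever*
$$C\bigl(\delta^{\,m(n-1)}+1/\lambda\bigr)\le\varepsilon\le1/C.\tag{18}$$
*For all $T$ and $g_T$, and every equilibrium with $x(0)\notin\mathcal E$, each interval of length $P$ in $[C,T-2T_0]$ contains two intervals of length $\ell$ on which the time averages of $x$ are within total variation distance $\omega$ of $\xi^0$ and of $\xi^1$ respectively. Every stationary equilibrium has its distribution within $\omega$ of $\frac12(\xi^0+\xi^1)$.*

For $\omega\le1/15$, the total variation distance from $x(t)$ to any fixed distribution therefore averages at least $\ell/(3P)$ over each such window. None of these equilibria has a turnpike. Some exceptional set is unavoidable, because stationary equilibria in mixed strategies exist, see Neumann (2020).

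For any $n\ge3$ we may instead keep only the interaction rate $q^{-m}_{2m}$, so that $\zeta=0$. The estimates (13)–(15) are unchanged. The proof of Lemma 4, with $X$ and $Y$ omitted, gives $(k-p)(1-p)\le0$ for $k=0,1$, and hence $p=1$. Now fix a small $\eta$ and assume (18). Every equilibrium starting at $\xi^0$ has $Z\le C_0$, so its average is close to $\xi^1$ on every interval of length $1/\eta$ in $[0,T-2T_0]$. Since $\Pi=\{\xi^0\}$, the conclusion of Theorem 1 fails. Taking $\lambda=\delta^{-\kappa}$ and $\varepsilon=2C\delta^\kappa$, we obtain:

**Proposition 2.** *For every $n\ge3$ and $m\ge2$, Theorem 1 becomes false if $m(n-1)$ is replaced by any smaller exponent.*

## 5 Discussion

Under Assumptions 1–3, with $n\ge3$ and fast enough execution, $\delta_{dis}^{m(n-1)}$ is the exact worst-case scale below which binary interactions cannot affect the agents' long-run decisions. The exponent counts the nonconstant modes of an agent's motion. There are $nm$ states, at least one state of each inferior behaviour is left at once, and one mode is constant. Positive, distinct fees prevent exact indifference, but all $m(n-1)$ remaining modes can be used to approximate it. A weak interaction then decides whether agents take the tour. For $n\ge5$ it can make most of the population leave and return repeatedly, although the best behaviour is unique.

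The statement concerns the worst case. The rewards of the example are tuned, the rate profiles of its columns are not ordered, and all constants depend on the data. We have not shown that the bound on $1/\lambda$ in Theorem 1 is necessary on its own. Sharpness for $n=2$, and oscillation at the critical scale for $n=3,4$, are left open.
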